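# Update Time of High-Confidence Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream fingerprint is usually made to fail with probability at most $\delta$ by taking the median of $\Theta(\log\frac1\delta)$ copies, which slows every update by the same factor. We study when this cost can be avoided, for a universe of size $n$, memory cells of $\Theta(\log n)$ bits, and $\delta\ge n^{-O(1)}$.

We first show that the median method is optimal among linear sketches. For $\epsilon^{-2}\le n^{0.9}$, estimating $F_2$ within $1\pm\epsilon$ in $S$ cells requires writing
$$\Omega\left(\frac{\log(1/\delta)}{\log\left(2+\epsilon^2S/\log(1/\delta)\right)}\right)$$
cells per update. This bound is tight, has analogues for point queries and heavy hitters, and holds for every non-adaptive algorithm that is correct on streams of unrestricted length and intermediate values.

We then give an adaptive word RAM algorithm for unit insertions and deletions. For every $\epsilon$, it uses $O(\epsilon^{-2}\log\frac1\delta)$ cells and worst-case update time $O((\log\log\frac1\delta)^2)$. Finally, for streams of polynomial length and fixed $\epsilon$, we show that $O(\sqrt{\log n\log\log n})$ non-adaptive cell accesses suffice in polylogarithmic space. This is within a factor $\log\log n$ of the known lower bound.

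## 1. Introduction

A fingerprint replaces a massive stream with a short summary from which some quantity can still be estimated. It is judged by its size, its accuracy, its confidence, and the time spent on each stream element.

Bachrach and Porat [5] address all four for the Jaccard similarity of highly similar streams. They reduce the problem to estimating the second moment $F_2$, and obtain a fingerprint whose size grows as $\log\frac1\delta$ and whose blocks take constant time per element. However, the confidence comes from a median of $\Theta(\log\frac1\delta)$ blocks, and every element is processed by every block. A recommender system or duplicate detector compares many pairs of streams, so it needs a very small $\delta$. In that setting the repetition dominates the running time.

In this paper we ask whether high confidence must cost this much time. We prove three results, stated here for $\delta=1/n$.

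1. **The median method is optimal for linear sketches.** In optimal space, and for $\epsilon^{-2}\le n^{0.9}$, a linear sketch for $F_2$ must write $\Omega(\log n)$ cells per update. We determine the whole trade-off between space and update cost, also for point queries and heavy hitters. The bound extends to all non-adaptive algorithms that are correct on unrestricted streams. The best previous lower bound was $\Omega(\sqrt{\log n/\log\log n})$ [17].
2. **Adaptivity gives an exponential speedup.** For unit insertions and deletions, optimal space is compatible with worst-case time $O((\log\log n)^2)$, at every accuracy. For small $\epsilon$, the best previous time was $O(\log n)$.
3. **Short streams are easier.** For polynomial stream length and fixed accuracy, a non-adaptive algorithm with $O(\log^2n)$ cells needs only $O(\sqrt{\log n\log\log n})$ cell accesses per update. So the restriction in the first result cannot be removed.

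**Preliminaries and Paper Outline:** A stream is a sequence of updates $x_i\leftarrow x_i\pm1$ to a vector $x\in\mathbb Z^n$ that starts at zero. We call the final $x$ the *sum* of the stream. Logarithms are binary. Throughout, $p\in\{1,2\}$, $0<\epsilon\le\frac19$ and $n^{-O(1)}\le\delta\le\frac14$. We consider three problems.

- *$F_2$ estimation* (here $p=2$): return $(1\pm\epsilon)\|x\|_2^2$, with probability at least $1-\delta$.
- *Point query*: given $i$, return $x_i\pm\epsilon\|x\|_p$, with probability at least $1-\delta$.
- *Heavy hitters*: return a list of $O(\epsilon^{-p})$ items that contains every $i$ with $|x_i|\ge\epsilon\|x\|_p>0$, with probability at least $\frac34$.

We write $L=\lceil\log\frac1\delta\rceil$ for the first two problems and $L=\lceil\log n\rceil$ for the third.

The memory has $S$ cells of $w$ bits, where $3\log n\le w\le c\log n$ for a constant $c$. Coins are tossed before the stream begins and may be read for free. The next memory state is a function of the coins, the update and the current state. An algorithm is *non-adaptive with cost* $\tau\ge1$ if the coins determine sets $C_i$ of at most $\tau$ cells such that an update to item $i$ accesses only $C_i$. Queries are unrestricted.

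An algorithm is *correct on unrestricted streams* if its guarantee holds for every stream with sum in $[-n,n]^n$, whatever the stream's length and intermediate values. In a *linear sketch*, each cell holds a linear function of $x$ with values in an abelian group of order at most $2^w$, such as the integers modulo $2^w$. A linear sketch is non-adaptive. Its memory depends only on the sum, so a correct linear sketch is automatically correct on unrestricted streams.

Section 2 reviews earlier work. Sections 3, 4 and 5 prove the three results in order.

## 2. Related Work

Alon, Matias and Szegedy [4] introduced sketches for $F_2$. Hashing items to counters gives CountSketch [7], Count-Min [8] and the $F_2$ sketch of Thorup and Zhang [22], on which [5] builds. With repetition, these use $O(\epsilon^{-p}L)$ cells and $O(L)$ time per update. For $F_2$, Jayram and Woodruff [12] showed that this space is optimal. Medians of very few rows are studied in [19]. Aamand et al. [1] avoid repetition for sampling-based estimators on sets, using highly concentrated hashing.

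The closest lower bound is due to Larsen, Nelson and Nguyen [17], who introduced the non-adaptive model. They prove $\tau=\Omega(\sqrt{\log n/\log\log n})$ for polylogarithmic space and polynomially small $\delta$, using short streams of weighted updates. They find many items that share all their cells, which is a rare event. We also group items by the cells they touch, but we replace the rare event with an entropy argument.

The closest algorithm is due to Alman and Yu [3]. Using buffering and fast matrix multiplication, they obtain time $O(\log^{0.582}n)$ when $1/\epsilon\le\log^{o(1)}n$. They allow weighted updates, whereas our second result needs unit updates and allows every $\epsilon$. Figure 1 compares these bounds.

| | Update cost | Cells | Conditions |
|---|---|---|---|
| Theorem 1 | $\Omega(\log n)$ | $O(\epsilon^{-2}\log n)$ | non-adaptive, unrestricted streams, $\epsilon^{-2}\le n^{0.9}$ |
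| Theorem 2 | $O((\log\log n)^2)$ | $O(\epsilon^{-2}\log n)$ | adaptive, unit updates |
| Theorem 3 | $O(\sqrt{\log n\log\log n})$ accesses | $O(\log^2n)$ | non-adaptive, polynomial length, fixed $\epsilon$ |
| Thorup and Zhang [22], with medians | $O(\log n)$ | $O(\epsilon^{-2}\log n)$ | linear |
| Alman and Yu [3] | $O(\log^{0.582}n)$ | $O(\epsilon^{-2}\log n)$ | adaptive, $1/\epsilon\le\log^{o(1)}n$ |
| Larsen, Nelson and Nguyen [17] | $\Omega(\sqrt{\log n/\log\log n})$ | $\log^{O(1)}n$ | non-adaptive |

Figure 1: $F_2$ estimation with failure probability $1/n$

Several of our tools are known. Lemma 1 is a version of the reduction to linear sketches of Ganguly [10] and Li, Nguyen and Woodruff [20], which is known to depend on unrestricted streams [14]. We reprove it to keep track of the cells that each item touches. Geometrically increasing weights are standard in space lower bounds [9]. Section 4 uses partitioning into small subproblems [18], buffered evaluation of hash polynomials [15] and word-parallel comparisons [2]. Section 5 uses a stash, as in [16].

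## 3. Lower Bounds Using a Reduction to Abelian Groups

We first replace an algorithm with a homomorphism. We then show that its value must reveal much information at each of many scales, while a small set of cells can carry only a bounded amount over all scales together. We write $e_i$ for the $i$-th unit vector.

**Lemma 1** (Reduction to a group)**.** *Consider a non-adaptive algorithm that is correct on unrestricted streams. Its coins determine an abelian group $G$ and a homomorphism $\phi:\mathbb Z^n\to G$ such that:*

1. *$|G|\le2^{wS}$.*
2. *For every set $T$ of cells, the subgroup $G_T$ generated by $\{\phi(e_i):C_i\subseteq T\}$ has order at most $2^{w|T|}$.*
3. *For every $x\in[-n,n]^n$, a query can be answered from $\phi(x)$, the coins and fresh randomness, with the algorithm's error guarantee.*

*Proof.* There are finitely many possible transition rules on $2^{wS}$ states. Let $Q$ be the disjoint union of their state sets, and write $q\sigma$ for the state reached from $q$ by a stream $\sigma$. Choose a stream $\zeta$ with sum zero that minimizes the size of $Q^*=Q\zeta$. This choice does not depend on the coins.

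For any stream $\sigma$, the map $\pi_\sigma:q\mapsto q\sigma\zeta$ permutes $Q^*$. Indeed, let $\bar\sigma$ be $\sigma$ with all signs reversed. If $\pi_\sigma$ were not injective, the zero-sum stream $\zeta\sigma\zeta\bar\sigma$ would have a smaller image than $\zeta$.

Let $\Gamma_x$ be the set of permutations $\pi_\sigma$ for which $\sigma$ has sum $x$. Composing from left to right, $\gamma\Gamma_y\subseteq\Gamma_{x+y}$ for every $\gamma\in\Gamma_x$. Hence $|\Gamma_y|\le|\Gamma_{x+y}|$ for all $x,y$. All these sets therefore have the same size, and
$$\gamma\Gamma_y=\Gamma_{x+y}\qquad(\gamma\in\Gamma_x).\tag{1}$$

Fix the coins, and let $o$ be the algorithm's state after $\zeta$. Let $\mu_x$ be the distribution of $o\gamma$ for uniform $\gamma\in\Gamma_x$. If the supports of $\mu_x$ and $\mu_{x'}$ meet, then (1) gives $\mu_{x+y}=\mu_{x'+y}$ for every $y$. So the relation $\mu_x=\mu_{x'}$ is invariant under translation, and its classes are the cosets of a subgroup. Let $\phi:\mathbb Z^n\to G$ be the quotient map. Different cosets have disjoint supports, which proves item 1.

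Every element of $G_T$ is $\phi(x)$ for the sum $x$ of a stream $\sigma$ that uses only items with $C_i\subseteq T$. The state $o\sigma$ agrees with $o$ outside $T$, so it has at most $2^{w|T|}$ possible values. It determines $\phi(x)$, because $o\sigma\zeta$ lies in the support of $\mu_x$. This proves item 2.

For item 3, sample a state from $\mu_x$ and run the query on it. This state is distributed as the memory after a random stream $\zeta\sigma\zeta$ of sum $x$, where $\pi_\sigma$ is uniform in $\Gamma_x$. That stream is independent of the coins. □

For the rest of this section assume $\epsilon^{-p}\le n^{0.9}$. Put $m=\lfloor1/(9\epsilon)\rfloor$ and $k=m^p$. Put $N=\lfloor\min\{n^{0.1},1/(4\delta)\}\rfloor$, except that $N=\lfloor n^{0.1}\rfloor$ for heavy hitters.

**Definition 1** (Layered inputs)**.** *Fix $k$ disjoint parts of $N$ items each. A batch is a vector $P=e_{I_1}+\dots+e_{I_k}$, where $I_j$ is chosen independently and uniformly from part $j$. For an integer $R\ge1$, let $\lambda=3R+1$ and $h=\lfloor\log n/(2\log\lambda)\rfloor$. Using independent batches, define*
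$$Z_s=\sum_{a=0}^{s-1}\lambda^a(P_{a,1}+\dots+P_{a,R}),\qquad X_s=\lambda^sP+Z_s.$$

The total weight of $Z_s$ in each part is less than $\lambda^s/3$. Thus the entries of $X_s$ are at least $\lambda^s$ on the items of $P$ and less than $\lambda^s/3$ elsewhere. Also $\|X_s\|_p\le\frac43m\lambda^s$.

**Lemma 2** (Information needed at each scale)**.** *There is a constant $N_0$ such that if $N\ge N_0$ and $0\le s<h$, then $I(P;\phi(X_s))\ge\frac k2\log N$ on average over the coins.*

*Proof.* All vectors queried below have entries in $[0,n]$, since $\lambda^h\le\sqrt n$ and, when $p=2$, $m\le\sqrt n$.

For point queries, query all items of part $j$. With probability at least $1-N\delta\ge\frac34$, every error is at most $\frac4{27}\lambda^s$. The largest answer then identifies $I_j$.

For $F_2$, use the homomorphism to compute $\phi(X_s+m\lambda^se_i)$ for each $i$ in part $j$. Then estimate
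$$\|X_s+m\lambda^se_i\|_2^2=\|X_s\|_2^2+m^2\lambda^{2s}+2m\lambda^s(X_s)_i.$$
Each value is less than $6m^2\lambda^{2s}$, so a correct estimate errs by less than $\frac23m\lambda^{2s}$. The value at $I_j$ exceeds all the others by more than $\frac43m\lambda^{2s}$. Again the largest answer identifies $I_j$ with probability at least $\frac34$.

In both cases Fano's inequality gives at least $\frac34\log N-1$ bits of information about each $I_j$. These bounds add, because the $I_j$ are independent.

For heavy hitters, a correct list has $O(k)$ items and contains every $I_j$. It leaves $2^{O(k)}$ possibilities for $P$. Fano's inequality gives at least $\frac34k\log N-O(k)$ bits. □

**Lemma 3** (Information available over all scales)**.** *For every choice of the coins,*
$$\sum_{s=0}^{h-1}I(P;\phi(X_s))\le hk\tau\log\left(3+\frac{3S}{k\tau}\right)+k\tau w+\frac{Sw}R.$$

*Proof.* Let $\mathbf T=C_{I_1}\cup\dots\cup C_{I_k}$. This set has at most $k\tau$ cells, so
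$$H(\mathbf T)\le\log\binom{S+k\tau}{k\tau}\le k\tau\log\left(3+\frac{3S}{k\tau}\right).$$
Fix $s$, and put $Y_s=\phi(Z_s)$ and $U=\phi(\lambda^sP)$. Let $U_T$ be $U$ conditioned on $\mathbf T=T$, so that $U_T\in G_T$. Since $\mathbf T$ is a function of $P$,
$$I(P;Y_s+U)\le H(\mathbf T)+\mathbb E_T\left[H(Y_s+U_T)-H(Y_s)\right].\tag{2}$$

For a $G$-valued random variable $Y$, define
$$\Phi_T(Y)=H(Y\mid Y\bmod G_T).$$
This quantity has three properties.

- It lies in $[0,k\tau w]$, by Lemma 1.
- It cannot decrease when an independent variable is added to $Y$, because conditioning also on the added variable gives back $\Phi_T(Y)$.
- Adding $U_T$ does not change the coset of $Y$, so $\Phi_T(Y+U_T)-\Phi_T(Y)=H(Y+U_T)-H(Y)$.

Now $Y_{s+1}$ is $Y_s$ plus $R$ independent copies of $U$. Therefore
$$\begin{aligned}
H(Y_s+U_T)-H(Y_s)&=\Phi_T(Y_s+U_T)-\Phi_T(Y_s)\\
&\le\Phi_T(Y_{s+1}+U_T)-\Phi_T(Y_s)\\
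&=\left[\Phi_T(Y_{s+1})-\Phi_T(Y_s)\right]+\left[H(Y_{s+1}+U_T)-H(Y_{s+1})\right].
\end{aligned}$$
By concavity of entropy, the last bracket averages over $T$ to at most $H(Y_{s+1}+U)-H(Y_{s+1})$.

When independent copies of $U$ are added one at a time, the entropy increments do not increase (as in [13]). Indeed, the increment from $Y$ is $I(U;Y+U)$, and adding independent noise to $Y$ cannot increase it. The increment after $R$ copies is thus at most the average of the first $R$ increments:
$$H(Y_{s+1}+U)-H(Y_{s+1})\le\frac{H(Y_{s+1})-H(Y_s)}R.$$

Substitute these bounds in (2) and sum over $s$. The distribution of $\mathbf T$ does not depend on $s$, so both differences telescope. They contribute at most $k\tau w$ and $Sw/R$, respectively. □

**Theorem 1** (Optimality of the median method)**.** *Let $\epsilon^{-p}\le n^{0.9}$. For each of the three problems, a non-adaptive algorithm that uses $S$ cells and is correct on unrestricted streams has cost*
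$$\tau=\Omega\left(1+\frac L{\log(2+\epsilon^pS/L)}\right).$$
*In particular, this holds for every linear sketch. There is a constant $C$ such that a linear sketch attains the bound for every $S\ge C\epsilon^{-p}L$.*

*Proof.* If $N<N_0$, then $L=O(1)$ and the lower bound is trivial. Otherwise put $\ell=\frac12\log N=\Theta(L)$, $\rho=S/(k\ell)$ and $u=\ell/\tau$. It suffices to prove $u=O(\log(2+\rho))$.

Choose $R=\lceil(16c\rho)^2\rceil$, so that $\log\lambda=O(\log(2+\rho))$. If $h=0$, then $u\le\ell\le\log\lambda$ and we are done. Otherwise $w/h\le4c\log\lambda$. Combining Lemmas 2 and 3 and dividing by $hk\tau$ gives
$$u\le\log(3+3\rho u)+4c\log\lambda+\frac{4c\rho\log\lambda}R\,u.$$
Since $\log\lambda\le2\sqrt R$, the last term is at most $u/2$. Hence $u\le2\log(1+u)+O(\log(2+\rho))$, which proves the lower bound.

The upper bound is standard [7, 22]. Let $\rho'=\epsilon^pS/L\ge1024$. A CountSketch row with $\lfloor S/(2L)\rfloor$ counters answers an $F_2$ or point query incorrectly with probability at most $8/\rho'$. This follows from Chebyshev's inequality, or Markov's when $p=1$. The median of $\tau=\lceil4L/\log\rho'\rceil$ independent rows fails with probability at most $(32/\rho')^{\tau/2}\le2^{-L}$. For heavy hitters, use point queries with accuracy $\epsilon/4$ and failure probability $1/(4n)$. List the $\lceil(2/\epsilon)^p\rceil$ items with the largest absolute estimates. □

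Thus space $O(\epsilon^{-p}L)$ forces $\tau=\Omega(L)$. For heavy hitters this is $\Omega(\log n)$ even at constant failure probability. For $F_2$, constant cost forces space $\epsilon^{-2}\delta^{-\Omega(1)}$ once $\delta$ is small enough.

## 4. Fingerprints for $F_2$ Estimation with Fast Updates

By Theorem 1, a small linear sketch changes many counters per update. We will make these changes in batches, handling many of them in each word operation. The model is now the word RAM with standard arithmetic and bitwise instructions, and the stored hash function counts toward the space.

Independent rows are an obstacle to this plan. An item's bucket numbers take $\Theta(L\log\frac1\epsilon)$ bits and point all over the memory. We therefore let the rows share most of their address bits. The counters of an item will lie in one block of $O(L^3)$ counters, and $O(1)$ words will describe all of them.

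### 4.1. Block Fingerprint with Overlapping Addresses

If $\epsilon^{-p}>n$, we can store $x$ itself, so assume otherwise. We use the following parameters.

- $v=\lceil(\log L)/18\rceil$.
- $r$ is the least multiple of $v$ that is at least $L+2$.
- $K$ is the least power of $256$ that is at least $80\epsilon^{-p}$.
- $D=256^b$ is the smaller of $K$ and the least power of $256$ that is at least $80r^2$.

**Definition 2** (Overlapping fingerprint)**.** *Each item has a label, consisting of a block number in $[K/D]$ and $r/v$ keys. A key consists of $b+v-1$ bytes and $v$ signs. There is one row $(g,u)$ for each key index $g$ and each $u\in[v]$.*

*In row $(g,u)$, an item's bucket is its block number together with bytes $u,\dots,u+b-1$ of key $g$. Its sign is the $u$-th sign of that key. Each of the $rK$ buckets stores the signed sum of its items' entries, modulo $2^w$.*

There are $E=D\cdot2^{9v-8}=O(D\sqrt L)$ possible keys. We place each key in its own field of $\lceil\log(rD+E)\rceil+3=O(v)$ bits, and ignore the unused bits. A label then has $\beta=O(\log n+L)=O(w)$ bits.

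Let $2^a$ be the least power of two that is at least $n2^\beta$. By Linnik's theorem [21], there is a prime $q\equiv1\pmod{2^a}$ with $q\le2^{O(a)}$. Choose a uniformly random polynomial $f$ of degree less than $4r$ over $\mathbb F_q$, and give item $i$ the label $f(i)\bmod2^\beta$. Labels are $4r$-wise independent, and each value has probability at most $(1+1/n)2^{-\beta}$.

For an unordered pair $\xi$ of distinct items, let $\chi_j(\xi)$ indicate that they share a bucket in row $j$. Let $s_j(\xi)$ be the product of their signs in that row.

**Lemma 4** (Most rows are accurate)**.** *Let real numbers $c_\xi$ satisfy $\sum_\xi\min\{1,c_\xi^2\}\le2\epsilon^{-p}$. With probability at least $1-\delta$, more than half of the rows $j$ satisfy*
$$\Big|\sum_\xi c_\xi\chi_j(\xi)s_j(\xi)\Big|\le1.$$

*Proof.* Put $\alpha_\xi=\min\{1,c_\xi^2\}$ and
$$W_j=\sum_{|c_\xi|>1}\chi_j(\xi)+\Big(\sum_{|c_\xi|\le1}c_\xi\chi_j(\xi)s_j(\xi)\Big)^2.$$
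A row that violates the inequality has $W_j\ge1$.

Fix a set $\mathcal J$ of rows. The product $\prod_{j\in\mathcal J}W_j$ expands into terms that each depend on at most $4r$ labels. Its expectation is therefore unchanged if all labels are made independent. The product is nonnegative, so its expectation is at most $(1+1/n)^n<3$ times its expectation under independent uniform labels. For such labels, averaging over the signs gives
$$\mathbb E\prod_{j\in\mathcal J}W_j=\sum_{(\xi_j)}\Big(\prod_{j\in\mathcal J}\alpha_{\xi_j}\Big)\Pr\left[\chi_j(\xi_j)=1\text{ for all }j\in\mathcal J\right].\tag{3}$$

Process the rows of $\mathcal J$ in lexicographic order. Fix the pairs chosen for rows before $j$, and condition on their collisions. Number the $b$ bytes used by row $j$ as $0,\dots,b-1$, from last to first. Byte $z$ is used by at most $z$ earlier rows.

Let $V_z$ be the set of items in the earlier pairs whose rows use byte $z$. Let $V_b$ be the set of items in all earlier pairs. Then
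$$\emptyset=V_0\subseteq V_1\subseteq\dots\subseteq V_b,\qquad|V_z|\le2z\quad(z<b),\qquad|V_b|\le2r.$$

Different byte positions, and the block numbers, remain independent under the conditioning. If $\xi\not\subseteq V_z$, then byte $z$ of one of its items is unconstrained, so the two items agree there with probability $1/256$. Similarly, if $\xi\not\subseteq V_b$, their block numbers agree with probability $D/K$.

Consequently, if $z$ is the least index with $\xi\subseteq V_z$, then $\xi$ collides with conditional probability at most $256^{-z}$. If there is no such index, it collides with probability $1/K$. When $D<K$, we have $D\ge80r^2$, and so
$$\sum_\xi\alpha_\xi\Pr[\chi_j(\xi)=1\mid\text{earlier collisions}]\le\sum_{z\ge1}\frac{2z^2}{256^z}+\frac{2r^2}D+\frac{2\epsilon^{-p}}K<\frac1{100}+\frac1{40}+\frac1{40}<\frac1{16}.$$
When $D=K$, the last term also covers the pairs with $z=b$, so the middle term can be dropped and the same bound holds.

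Thus (3) is at most $16^{-|\mathcal J|}$. Apply Markov's inequality and take a union bound over the sets of $\lceil r/2\rceil$ rows. The failure probability is at most $2^r\cdot3\cdot16^{-r/2}\le\delta$. □

### 4.2. Update Time Analysis

Each block owns $rD$ counters. A deletion acts as an insertion with all signs reversed, so it is enough to process insertions of labels.

**Lemma 5** (Processing a buffer)**.** *Any $rD$ labels of one block can be added to its counters in $O(rD\log^2L)$ time, using $O(rD)$ cells.*

*Proof.* Treat the keys of a label as one record of $O(1)$ words with $r/v$ fields. Addition, comparison and masking can act on all fields simultaneously in constant time, using one spare bit per field [2]. Batcher's network [6] sorts $M$ values with a fixed sequence of $O(M\log^2M)$ compare-exchange steps. Running it on records therefore sorts every field separately, in the same time.

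Replace each key $y$ by $2y$. For each $y\in\{0,\dots,E-1\}$, add a marker record with $2y+1$ in every field. Sort the $rD+E$ records. Next, replace every odd field by the position of its record, and every even field by $rD+E+1$. Sort again.

In each field, the first $E$ records now give the marker positions $z_0<\dots<z_{E-1}$. With $z_{-1}=0$, key $y$ occurred $z_y-z_{y-1}-1$ times in that field. We have thus computed all the histograms, in packed form.

For each $u\in[v]$, a key $y$ determines a bucket within the block and a sign. Add the packed counts of $y$ to an accumulator indexed by $u$, this bucket and this sign. No field overflows, since its total is at most $rD$. This step takes $O(vE)=O(rD)$ time. Finally, unpack the $2vD$ accumulators and update the counters, in $O(rD)$ time.

The two sorts dominate the running time, and $rD+E=O(rD)=O(L^3)$. □

**Theorem 2** (Fast fingerprint with high confidence)**.** *For unit insertions and deletions and every $\epsilon$, each of the three problems can be solved on a word RAM with $O(\epsilon^{-p}L)$ cells and worst-case update time $O(\log^2L)$, after initialization. The algorithm is correct on unrestricted streams.*

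*Proof.* For $F_2$, take the median over the rows of the sum of squared counters. Lemma 4 applies with $c_{\{i,i'\}}=2x_ix_{i'}/(\epsilon\|x\|_2^2)$, since $\sum c_\xi^2\le2\epsilon^{-2}$.

For a point query $i$, take the median of its counters multiplied by its signs. Lemma 4 applies with $c_{\{i,i'\}}=x_{i'}/(\epsilon\|x\|_p)$ and all other coefficients zero, since $\min\{1,c_\xi^2\}\le|c_\xi|^p$. Both estimates are exact when $x=0$. Heavy hitters follow from point queries as in Theorem 1.

We compute labels $d=4r$ updates at a time. An operation in $\mathbb F_q$ takes constant time, and this field supports the fast Fourier transform. Evaluating $f$ at $d$ points then takes $O(d\log^2d)$ time and $O(d\log d)$ space [11, Chapter 10]. To use only $O(d)$ space, handle $\lceil d/\log d\rceil$ points at a time, first reducing $f$ modulo the polynomial that vanishes on them. Each of the $O(\log d)$ reductions takes $O(d\log d)$ time, so the total time is unchanged.

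To make the bound worst-case, we pipeline the work. While one group of $d$ updates arrives, we hash the previous group and deliver the labels of the group before it, one label per update. Each block has two buffers of $rD$ labels. While one fills, each delivery to that block performs $O(\log^2L)$ steps of Lemma 5 on the other. A query first completes all pending work.

The total space is $(K/D)\cdot O(rD)=O(\epsilon^{-p}L)$ cells. □

Once pending work is completed, the counters are a linear function of $x$. Fingerprints built with the same hash can therefore be subtracted, and the reduction of [5] applies.

**Corollary 1** (Highly similar streams)**.** *Suppose nonempty sets $A,B\subseteq[n]$ are streamed without repetitions and have Jaccard similarity at least $t$. Fingerprints of $O((1+(1-t)^2/\eta^2)L)$ cells, with time $O(\log^2L)$ per element, estimate the similarity within $\pm\eta$ with probability at least $1-\delta$.*

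*Proof.* Store the set sizes, and let $z=|A\triangle B|/(|A|+|B|)\le1-t$. The similarity equals $(1-z)/(1+z)$, which is $2$-Lipschitz for $z\ge0$. The numerator of $z$ is the $F_2$ value of the difference of the characteristic vectors. Apply Theorem 2 with $\epsilon=\min\{\frac19,\frac\eta{2(1-t)}\}$. □

## 5. Non-Adaptive Fingerprints for Short Streams

We return to the model of Section 1, in which coins are free and only cell accesses are counted. A non-adaptive algorithm cannot choose which buffer to process. It can, however, assign each item a random piece of the pending work. Buffers fill only when many distinct items arrive, and those items are then likely to complete most of the work.

**Theorem 3** (Streams of polynomial length)**.** *Consider a linear sketch with $O(\log n)$ counters modulo $2^w$, and streams of $n^{O(1)}$ updates, which may have integer weights. There is a non-adaptive algorithm with $O(\log^2n)$ cells and cost $O(\sqrt{\log n\log\log n})$ from whose memory the sketch can be recovered with probability $1-n^{-\omega(1)}$. In particular, these bounds hold for all three problems when $\epsilon$ is fixed.*

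*Proof.* Assume $n$ is large, and pad the sketch to have $d\ge\log n$ counters. Put $z=\lceil8\sqrt{d\log d}\rceil$ and $M=\lfloor dz/4\rfloor$. Split the counters into $g=\lceil d/z\rceil$ segments of at most $z$ counters each.

Keep two tables. Each has $d$ pages of $z$ slots, and a stash of $z$ further slots. A slot holds an item and a pending weight modulo $2^w$. Each page and stash has a header containing two $g$-bit masks and an epoch number, which takes $O(1)$ cells. An epoch ends with the update that brings its $M$-th distinct item. In each epoch one table is active and the other is idle, and they exchange roles when it ends.

Independently for each item $i$, the coins choose $z$ independent uniform slot positions and a uniform pair $(a_i,j_i)\in[d]\times[g]$. An update to $i$ does two things.

1. In the active table, it looks for $i$ in the stash and in those of its slots that lie in *usable* pages. If $i$ is found, it adds the weight. Otherwise it stores $i$ in the first such slot that is free, or in the stash if there is none.
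2. In the idle table, it adds the contributions of page $a_i$ and of the stash to segment $j_i$. It skips any contribution that the header marks as already added.

An idle page $a$ is *complete* once all $g$ pairs $(a,j)$ have occurred in the current epoch, which its second mask records. It is then emptied and marked usable for the next epoch. Other pages keep their contents and are not usable in the next epoch. The idle stash is emptied once it has been added to all segments, which is the case if any page is complete. In the first epoch all active pages are usable.

An update accesses its slot positions, their headers, page $a_i$ and the stash, all in both tables. It also accesses segment $j_i$ and $O(1)$ control cells. These $O(z)$ cells depend only on $i$ and the coins. The space is $O(dz)$. A query recovers the sketch by adding all outstanding contributions.

It remains to show that in every epoch at least half of the idle pages become complete, and that the active stash does not overflow. The epochs are determined by the stream alone.

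A finished epoch has $M$ independent pairs $(a_i,j_i)$. If more than half of the pages are incomplete, choose one missing pair for each. There are at most $(g+1)^d$ such choices, and each is avoided with probability at most $(1-\frac1{2g})^M$. Since $M/(2g)\ge z^2/32\ge2d\log d$, this event has probability at most $d^{-d}=n^{-\omega(1)}$.

Now condition on all the pairs, and suppose at least half of the active pages are usable. Then at least a quarter of all slots are usable and free throughout the epoch. Given the slot positions of the epoch's earlier items, a new item goes to the stash with probability at most $(3/4)^z$. The stash therefore overflows with probability at most $M^z(3/4)^{z^2}=n^{-\omega(1)}$.

A union bound over the $n^{O(1)}$ epochs completes the proof. □

With $O(\log^2n)$ cells, fixed $\epsilon$ and $\delta=1/n$, Theorem 1 gives $\Omega(\log n/\log\log n)$ on unrestricted streams. So the permitted streams change the non-adaptive cost almost quadratically.

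## 6. Conclusions

We determined the update cost of high confidence for linear sketches, and for non-adaptive algorithms on unrestricted streams. In both cases, the median of independent rows is optimal up to a constant factor. Outside these classes the cost can be much lower. Buffering gives time $O((\log\log\frac1\delta)^2)$ for unit updates, with only a constant factor more space. For polynomial stream length, fixed accuracy and polylogarithmic space, the lower bound of [17] is tight up to a factor $\log\log n$.

We leave three questions. Can an adaptive algorithm reach constant update time in optimal space, for all $\epsilon$ and $\delta=1/n$? How much of the speedup of Theorem 2 survives for weighted updates when $\epsilon$ is small? Finally, our lower bound uses vectors with large entries, so it does not cover fingerprints designed only for sets, such as the sampled fingerprint of [5]. What is the exact trade-off for those?

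[1] Aamand, A., Das, D., Kipouridis, E., Knudsen, J. B. T., Rasmussen, P. M. R., Thorup, M., 2020. No repetition: Fast streaming with highly concentrated hashing. arXiv:2004.01156.

[2] Albers, S., Hagerup, T., 1997. Improved parallel integer sorting without concurrent writing. Information and Computation 136.

[3] Alman, J., Yu, H., 2020. Faster update time for turnstile streaming algorithms. In: SODA.

[4] Alon, N., Matias, Y., Szegedy, M., 1999. The space complexity of approximating the frequency moments. JCSS 58.

[5] Bachrach, Y., Porat, E., 2015. Fingerprints for highly similar streams. Information and Computation 244.

[6] Batcher, K. E., 1968. Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference.

[7] Charikar, M., Chen, K., Farach-Colton, M., 2002. Finding frequent items in data streams. In: ICALP.

[8] Cormode, G., Muthukrishnan, S., 2005. An improved data stream summary: The count-min sketch and its applications. Journal of Algorithms 55.

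[9] Do Ba, K., Indyk, P., Price, E., Woodruff, D. P., 2010. Lower bounds for sparse recovery. In: SODA.

[10] Ganguly, S., 2008. Lower bounds on frequency estimation of data streams. In: CSR.

[11] von zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra, 3rd ed. Cambridge University Press.

[12] Jayram, T. S., Woodruff, D. P., 2013. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. ACM Transactions on Algorithms 9.

[13] Kaimanovich, V. A., Vershik, A. M., 1983. Random walks on discrete groups: Boundary and entropy. Annals of Probability 11.

[14] Kallaugher, J., Price, E., 2020. Separations and equivalences between turnstile streaming and linear sketching. In: STOC.

[15] Kane, D. M., Nelson, J., Porat, E., Woodruff, D. P., 2011. Fast moment estimation in data streams in optimal space. In: STOC.

[16] Kirsch, A., Mitzenmacher, M., Wieder, U., 2009. More robust hashing: Cuckoo hashing with a stash. SIAM Journal on Computing 39.

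[17] Larsen, K. G., Nelson, J., Nguyen, H. L., 2015. Time lower bounds for nonadaptive turnstile streaming algorithms. In: STOC.

[18] Larsen, K. G., Nelson, J., Nguyen, H. L., Thorup, M., 2016. Heavy hitters via cluster-preserving clustering. In: FOCS.

[19] Larsen, K. G., Pagh, R., Tětek, J., 2021. CountSketches, feature hashing and the median of three. arXiv:2102.02193.

[20] Li, Y., Nguyen, H. L., Woodruff, D. P., 2014. Turnstile streaming algorithms might as well be linear sketches. In: STOC.

[21] Linnik, Yu. V., 1944. On the least prime in an arithmetic progression, I and II. Matematicheskii Sbornik 15.

[22] Thorup, M., Zhang, Y., 2004. Tabulation based 4-universal hashing with applications to second moment estimation. In: SODA.
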